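# Sub-Gaussian mean estimation by symmetric rational functions: smoothed pair deletion and matching degree bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a ratio of two polynomials in the observations can estimate a mean under finite variance. Holland (2019) obtained closed-form estimators by integrating out random noise, with guarantees that involve the raw second moment in place of the variance. We show that this loss is avoidable. Delete $m$ disjoint pairs of observations, chosen with probability proportional to the product of their squared gaps, average the rest, and integrate out the deletion. The result is a rational function of degree $2m+1$ that uses no knowledge of the distribution. For $L=\log(1/\delta)$ and $m=\lceil L/3\rceil$, it is sub-Gaussian with the optimal constant $\sqrt2+o(1)$ as $L\to\infty$ and $L/n\to0$. In the same regime, every permutation-invariant rational estimator needs degree of order $L$, even for the weaker second-moment guarantee. For each fixed degree we also find the optimal power of $1/\delta$, among permutation-invariant rational estimators satisfying a regularity condition that all continuous ones meet.

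## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from a distribution $P$ on $\mathbb R$ with mean $\mu$ and finite variance $\sigma^2$. Fix $\delta\in(0,1)$ and write $L=\log(1/\delta)$. An estimator $T$ is *sub-Gaussian with constant $K$* if, for every such $P$,

$$
\mathbb P\left\{|T-\mu|>K\sigma\sqrt{L/n}\right\}\le\delta. \tag{1}
$$

Normal data force $K\ge\sqrt2-o(1)$ as $\delta\to0$. The empirical mean falls far short of this benchmark, since its worst-case deviations are of order $\sigma/\sqrt{n\delta}$ (Catoni, 2012).

Median-of-means satisfies (1) with a larger constant (Devroye et al., 2016). When the variance is known, M-estimators reach $\sqrt2+o(1)$ (Catoni, 2012) and can be tuned to the exact large-deviation exponent (van Parys and Zwart, 2026). Lee and Valiant (2022) reach $\sqrt2+o(1)$ with unknown variance, by computing a median-of-means and then solving an equation for a scale. Each of these procedures takes a median or solves an equation.

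Holland (2019), building on Catoni and Giulini (2017), sought estimators that can be evaluated directly. He perturbs a softly truncated mean with noise and integrates the noise out. Random deletion of observations is his simplest choice, and it does best in his experiments. His bounds have $\mathbb EX^2$ in place of $\sigma^2$, which he presents as the price of direct computation. Sample splitting reduces the resulting dependence on $|\mu|/\sigma$ but does not remove it. Another explicit estimator is that of Minsker and Ndaoud (2021), who weight block means by inverse powers of the block standard deviations. For even powers it is a rational function of the data.

**Our contributions.** We take a strict view of a closed form, namely one ratio of polynomials, and measure its complexity by its total degree.

1. We make the deletion noise depend on the sample, and obtain a rational estimator $T_m$ of degree $2m+1$. With $m=\lceil L/3\rceil$ it satisfies (1) with $K=\sqrt2+o(1)$ as $L\to\infty$ and $L/n\to0$.
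2. Let $K>\sqrt2$, and let $L$ and $n/L$ be large. The least degree of a permutation-invariant rational estimator satisfying (1) is of order $L/\log K$. The lower bound holds even if we ask only for Holland's guarantee and know a bound on $\mathbb EX^2$.
3. Fix the degree at $2k-1$ or $2k$, and let $n$ be large and $\delta$ small. Under $\mathbb EX^2\le1$, the optimal error of a permutation-invariant rational estimator that is regular in the sense of section 2 is of order $\min\{1,n^{-1/2}\delta^{-1/(2k)}\}$.

To our knowledge, no rational estimator was known to attain the constant $\sqrt2$ over all finite-variance distributions, and no lower bound on the degree was known.

Several ideas come from earlier work. Discarding mass $L/3$ according to squared distance, and certifying the result by one pointwise inequality for each scale, are due to Lee and Valiant (2022). Our noise distribution is modelled on volume sampling (Deshpande et al., 2006), and we use a standard path-switching argument for matchings (see Krattenthaler, 1996). The lower bounds rest on moment matching, as in Bogdanov et al. (2016) and Diakonikolas et al. (2017). They use a discrete relative of Stieltjes' log-Normal example, a correction step similar to that of Bun and Thaler (2017), and the classical integral for Padé approximants.

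Section 2 defines the estimators, section 3 states the main results, and section 4 discusses their scope. Proofs are in the appendix. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 2 Estimator class of interest

An estimator $T:\mathbb R^n\to\mathbb R$ is *rational of degree $d\ge1$* if $T=A/B$ wherever $B\ne0$, for polynomials $A$ and $B\not\equiv0$ of total degree at most $d$. The coefficients may depend on $n$ and $\delta$. The estimator is *symmetric* if it is invariant under permutations of the sample.

We call $T$ *regular of degree $d$* if the polynomials can be chosen so that $B\ge0$ and $A=TB$ everywhere. Writing $A/B=AB/B^2$ shows that every rational estimator of degree $d$ is regular of degree $2d$.

**Remark (Continuous estimators).** A continuous rational estimator is regular of the same degree. Put $A/B$ in lowest terms, so that $A=TB$ everywhere by continuity. An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zeros (Bochnak et al., 1998, Theorem 4.5.1). Hence no irreducible factor of $B$ changes sign.

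We now construct $T_m$. Let $m\ge0$ and $n\ge6m$, and put $N=n-2m$. An *$m$-matching* $M$ is a set of $m$ disjoint pairs from $\{1,\dots,n\}$. For a sample $x$, define

$$
W(M)=\prod_{\{i,j\}\in M}(x_i-x_j)^2,\qquad Z_m=\sum_{|M|=m}W(M).
$$

Draw $M$ with probability $W(M)/Z_m$, and write $\langle\cdot\rangle$ for expectation over this draw. The deletion noise is $\xi_i=0$ if $M$ covers $i$, and $\xi_i=1$ otherwise. Set

$$
\bar x_M=\frac1N\sum_i\xi_ix_i,\qquad T_m=\langle\bar x_M\rangle. \tag{2}
$$

If $Z_m=0$, a maximal matching of unequal pairs has fewer than $m$ edges, so more than $N$ observations share one value. In this case we let $T_m$ be that value.

The estimator $T_m$ is symmetric, affine equivariant, and regular of degree $2m+1$.

### 2.1 Computation of the estimator

Let $e_{i,j}$ be the coefficient of $u^iv^j$ in $\prod_{l}(1+ux_l^2+vx_l)$. Write $(a)_i=a(a-1)\cdots(a-i+1)$.

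**Proposition 1 (Estimator computation).** If $Z_m>0$, then

$$
T_m=\frac{\sum_{i+j=m}(-1)^j\frac{(2j+1)!}{j!}\,(n-i-2j-1)_i\;e_{i,2j+1}}
{N\sum_{i+j=m}(-1)^j\frac{(2j)!}{j!}\,(n-i-2j)_i\;e_{i,2j}}.
$$

Multiplying in one factor per observation gives all the required $e_{i,j}$ in one pass, with $O(n(m+1)^2)$ arithmetic operations. The estimator $T_0$ is the empirical mean $\bar x$, and

$$
T_1=\bar x-\frac{\sum_i(x_i-\bar x)^3}{(n-2)\sum_i(x_i-\bar x)^2}.
$$

### 2.2 Two general-purpose lemmas

The noise selects a truncation scale by itself. Define $\hat s\ge0$ by $\hat s^2=Z_{m+1}/(NZ_m)$, with $\hat s=0$ if $Z_m=0$. Let $V_M=\sum_i\xi_i(x_i-\bar x_M)^2$. The squared gaps between surviving observations sum to $NV_M$. Counting the ways to add one edge to $M$ therefore gives, when $Z_m>0$,

$$
\langle V_M\rangle=(m+1)\hat s^2. \tag{3}
$$

The first lemma says that $(T_m,\hat s)$ nearly solves a pair of Student-t likelihood equations.

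**Lemma 2.** Suppose that $m\ge1$, $n\ge Cm$ and $\hat s>0$. Put $y_i=(x_i-T_m)/\hat s$ and

$$
S_1=\sum_i\frac{y_i}{1+y_i^2},\qquad S_2=\sum_i\frac{y_i^2}{1+y_i^2}.
$$

Then $|S_1|+|S_2-m|\le C(1+m^2/n)$.

The second lemma takes the place of the logarithmic envelope for Holland's truncation function.

**Lemma 3.** For $v>0$, let $c=9/(1+6v)$, $a=c\sqrt{2v}$ and $b=3(cv-1)$. Define

$$
u_v(y)=\frac{ay-by^2}{1+y^2}.
$$

Then $\exp u_v(y)\le1+ay+cy^2$ for all $y\in\mathbb R$.

## 3 Theoretical analysis

### 3.1 Upper bounds

**Proposition 4 (Deviation bounds).** Let $n\ge6m$ and $k=m+1$. For every finite-variance $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
|T_m-\mu|\le30\,\sigma\sqrt{k/n}\;\delta^{-1/(2k)}
\qquad\text{and}\qquad
\hat s^2\le13\,\sigma^2(n/k)\,\delta^{-1/k}.
$$

Taking $k=\lceil L\rceil$ gives error at most $50\sigma\sqrt{(1+L)/n}$ whenever $n\ge6L$. A finer analysis gives the best possible constant.

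**Proposition 5 (Optimal constant).** For every $\eta\in(0,1)$ there is an $L_0$ with the following property. If $L\ge L_0$, $n\ge L_0L$ and $m=\lceil L/3\rceil$, then for every finite-variance $P$,

$$
\mathbb P\left\{|T_m-\mu|>(1+\eta)\,\sigma\sqrt{2L/n}\right\}\le\delta.
$$

### 3.2 Lower bounds on the degree

We state the lower bounds in Holland's setting. Define

$$
\varepsilon_\delta(T)=\inf\Big\{\varepsilon:\ \sup_{P:\,\mathbb EX^2\le1}\mathbb P\{|T-\mu|>\varepsilon\}\le\delta\Big\}.
$$

Both (1) and its second-moment version imply $\varepsilon_\delta(T)\le K\sqrt{L/n}$.

**Proposition 6 (Degree bound).** Let $K\ge1$ and $n\ge36K^2L$. Suppose that $T$ is rational of degree $d$ and $\varepsilon_\delta(T)\le K\sqrt{L/n}$. If $T$ is symmetric, then

$$
d\ge\frac{L}{C\log(2K)}.
$$

Without symmetry, $d\ge L/(C\log(2n))$.

**Corollary 7 (Optimal order of the degree).** For each $K>\sqrt2$ there is an $L_0(K)$ such that the following holds when $L\ge L_0(K)$ and $n\ge L_0(K)L$. The least degree of a symmetric rational estimator satisfying (1) lies between $L/(C\log K)$ and $CL/\log K$.

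Among symmetric rational estimators, then, accepting the second moment in place of the variance saves at most a constant factor in the degree.

### 3.3 Fixed degree

The exponent of $\delta$ in Proposition 4 cannot be improved within the regular symmetric class.

**Proposition 8 (Exact exponent).** For each integer $k\ge1$ there is a $c_k>0$ with the following property. If $n\ge1/c_k$ and $\delta\le c_k$, then every symmetric estimator that is regular of degree $2k$ satisfies

$$
\varepsilon_\delta(T)\ge c_k\min\left\{1,\ n^{-1/2}\delta^{-1/(2k)}\right\}.
$$

The better of $T_{k-1}$ and the constant estimator $0$ attains this order. For $k=1$ the proposition recovers the order of Catoni's lower bound for the empirical mean. For $k=2$ it shows that the formula for $T_1$ above, whose error grows as $\delta^{-1/4}$, has the optimal exponent up to degree four.

## 4 Conclusions and discussion

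Integrating out deletion noise gives a closed-form estimator with the optimal sub-Gaussian constant, provided that the noise depends on the sample. The estimator needs neither a moment bound nor a preliminary centering. Its degree is about $\frac23\log(1/\delta)$, and for symmetric rational estimators this order is necessary.

The lower bounds concern algebraic degree, and say nothing about running time or about piecewise formulas such as Holland's. Proposition 1 assumes exact arithmetic, and we have not studied the numerical stability of its alternating sums. We do not know whether the factor $\frac23$ can be reduced, or whether the factor $\log n$ for non-symmetric estimators can be removed.

## A Technical appendix

### A.1 Proofs for the estimator

**Proof of Proposition 1.** Expand each factor of $W(M)$ as $x_l^2+x_{l'}^2-2x_lx_{l'}$. Consider a monomial with $i$ squared variables and $2j$ linear ones, where $i+j=m$. The linear variables can be paired in $(2j-1)!!$ ways, each with coefficient $(-2)^j$. The squared variables can be given partners in $(n-i-2j)_i$ ways. The sum in the denominator is therefore $Z_m$.

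Next, $NZ_mT_m=\sum_lx_lZ_m(x_{-l})$, where $x_{-l}$ omits the $l$th observation. Apply the same expansion to $x_{-l}$ and use $\sum_lx_le_{i,2j}(x_{-l})=(2j+1)e_{i,2j+1}$. ∎

**Proof of Lemma 2.** By equivariance we may take $x=y$, so that $T_m=0$ and $\hat s=1$. Let $\rho_i=\langle\xi_i\rangle$, and let $\rho_i'$ be the corresponding survival probability for $(m+1)$-matchings. Put $d_i=\rho_i-\rho_i'$, so that $\sum_id_i=2$.

We first show that $d_i\ge0$. We have

$$
Z_mZ_{m+1}d_i=\sum_{|M|=m,\ |M'|=m+1}W(M)W(M')\,\big(\xi_i(M)-\xi_i(M')\big).
$$

Group the terms by the multigraph formed by $M$ and $M'$, which determines $W(M)W(M')$. Its nontrivial components are doubled edges, alternating cycles and alternating paths. A term is nonzero only when $i$ is an endpoint of a path.

If that path has an even number of edges, exchanging $M$ and $M'$ on it preserves their sizes and reverses the sign. The group then sums to zero. Otherwise the path is one of $2h+1$ odd paths, of which an arbitrary $h+1$ have their end edges in $M'$. The average sign in the group is then $1/(2h+1)>0$. Hence $d_i\ge0$.

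Write $\bar y=\bar y_M$ and $q=N^{-1}\sum_j\xi_jy_j^2$. Removing the edge at $i$ from an $(m+1)$-matching gives

$$
1-\rho_i'=\frac{Z_m}{Z_{m+1}}\Big\langle\xi_i\sum_j\xi_j(y_i-y_j)^2\Big\rangle=\big\langle\xi_i(y_i^2-2y_i\bar y+q)\big\rangle.
$$

Equivalently,

$$
(1+y_i^2)\rho_i=1+d_i+2y_i\langle\xi_i\bar y\rangle-\langle\xi_iq\rangle. \tag{4}
$$

To control the last two terms, take independent $m$-matchings $M$ and $M'$. By Cauchy–Schwarz, the mean of their common survivors is within $\sqrt{2mV_M}/(n-4m)$ of $\bar y_M$, and likewise for $M'$. Since $\langle\bar y\rangle=0$, identity (3) gives

$$
\langle\bar y^2\rangle\le\frac{4m(m+1)}{(n-4m)^2}\le\frac{Cm^2}{n^2}.
$$

It follows that

$$
G:=\sum_i\rho_iy_i^2=N\langle q\rangle=m+1+N\langle\bar y^2\rangle=m+O(1+m^2/n),
$$

and in particular $\langle q\rangle\le Cm/n$.

Multiply (4) by $y_i^2/(1+y_i^2)$, sum over $i$, and apply Cauchy–Schwarz:

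$$
|G-S_2|\le2+2\sqrt{\langle\bar y^2\rangle GS_2}+\langle q\rangle S_2\le2+C\frac mn(G+S_2).
$$

For small $m/n$ this proves the bound on $S_2$.

Now multiply (4) by $y_i/(1+y_i^2)$ and sum. The left side becomes $N\langle\bar y\rangle=0$. Deleting $2m$ terms changes $S_1$ by at most $m$, so

$$
|S_1|\le1+2S_2\langle|\bar y|\rangle+\langle q\rangle(|S_1|+m).
$$

This proves the bound on $S_1$. ∎

**Proof of Lemma 3.** Put $w=cv$ and $u=u_v(y)$. Then $c=9-6w$, $b=3w-3$ and $a^2=2cw$. We have

$$
(1-u/3)(1+y^2)=1-ay/3+wy^2>0,
$$

because $a^2/9<4w$. Thus $u<3$.

The function $f(u)=1+2u/3+u^2/6-(1-u/3)e^u$ has $f(0)=f'(0)=0$ and $f''(u)=(1-(1-u)e^u)/3\ge0$. So $f\ge0$, which gives

$$
e^u\le1+u+\frac{u^2}{2(1-u/3)}.
$$

Since $ay+cy^2-u=y^2(u+b+c)$, it suffices to prove $2(1-u/3)y^2(u+b+c)-u^2\ge0$. This expression equals $y^2/(1+y^2)^2$ times

$$
2\Big(1-\frac{ay}3+wy^2\Big)(b+c+ay+cy^2)-(a-by)^2=\Big(y^2+\frac43\Big)(ay+b)^2.
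$$

The last identity follows by comparing coefficients, and its right side is non-negative. ∎

**Proof of Proposition 4.** The case $\sigma=0$ is trivial, so take $\mu=0$ and $\sigma=1$. Set $\tau^2=(en/k)(3/\delta)^{1/k}$, and let $\phi$ denote clipping to $[-\tau,\tau]$.

Let $Y$ be any of the three variables $\min\{X^2/\tau^2,1\}$ and $\pm\phi(X)/\tau$. In each case $Y\le1$, $\mathbb EY\le\tau^{-2}$ and $\mathbb EY^2\le\tau^{-2}$. For $h\ge0$ we have $e^{hY}\le1+hY+(e^h-1-h)Y^2$, so $\mathbb Ee^{hY}\le\exp((e^h-1)/\tau^2)$. Choosing $e^h=k\tau^2/n$ gives

$$
\mathbb P\Big\{\sum_iY_i\ge k\Big\}\le\Big(\frac{en}{k\tau^2}\Big)^k=\frac\delta3.
$$

Work on the event that all three sums are below $k$.

Let $I=\{i:|x_i|>\tau\}$ and $r=|I|$. Then $r\le m$ and $\sum_{i\notin I}x_i^2<(k-r)\tau^2$. Every $k$-matching has at least $k-r$ edges avoiding $I$, so

$$
(k-r)Z_k\le Z_m\sum_{i<j,\ i,j\notin I}(x_i-x_j)^2\le Z_m\,n(k-r)\tau^2.
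$$

Thus $\hat s^2\le n\tau^2/N\le3\tau^2/2$, which gives the second claim.

For every $m$-matching $M$,

$$
N|\bar x_M|\le\Big|\sum_i\phi(x_i)\Big|+2m\tau+\sum_{i\in I}\xi_i|x_i|\le3k\tau+m|\bar x_M|+\sqrt{mV_M}.
$$

If $Z_m>0$, average this inequality using (3). If $Z_m=0$, apply it to a matching whose survivors all equal $T_m$. In either case $(n-3m)|T_m|\le5k\tau$. Hence $|T_m|\le10k\tau/n$, and the first claim follows from $10\sqrt{3e}<30$. ∎

**Proof of Proposition 5.** Take $\mu=0$ and $\sigma=1$, and write $T=T_m$. Limits are as $L\to\infty$ and $L/n\to0$, and all estimates are uniform in $P$.

Apply Proposition 4 at level $\delta^2$. Outside an event of probability $\delta^2$,

$$
|T|\le h_0\sqrt{2L/n},\qquad \hat v:=\frac{n}{L\hat s^2}\in[v_0,\infty],
$$

for absolute constants $h_0\ge2$ and $v_0\in(0,1)$. For $v\ge v_0$, the parameters of Lemma 3 satisfy $0<a\le3$, $|b|\le3$ and $cv\ge w_0:=9v_0/(1+6v_0)$.

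*Step 1: an upper bound on a finite grid.* Define

$$
H(v,t)=\sum_iu_v\Big(\sqrt{vL/n}\,(X_i-t)\Big).
$$

For $t=h\sqrt{2L/n}$, Lemma 3 gives $\mathbb Ee^{H(v,t)}\le\exp\{cvL(1+t^2-2h)\}$. If $h\in[1+\eta,h_0]$, then eventually $t^2\le\eta/2$. Since $b/3=cv-1$, Markov's inequality gives

$$
\mathbb P\{H(v,t)\ge-bL/3-\eta cvL\}\le e^{-L-\eta cvL/2}=o(\delta).
$$

Fix a small $\gamma\in(0,1)$. Let $v$ range over the values $v_0(1+\gamma)^j$, $j\ge0$, up to the first value $v_*\ge\gamma^{-2}$. Let $h$ range over a finite $\gamma^2$-net of $[1+\eta,h_0]$. With probability $1-o(\delta)$, every point of this fixed grid satisfies

$$
H(v,t)<-bL/3-\eta w_0L. \tag{5}
$$

*Step 2: a lower bound at $T$.* Let $v$ be the largest grid value not exceeding $\hat v$. We claim that

$$
H(v,T)\ge-bL/3-C\gamma L-o(L). \tag{6}
$$

Suppose first that $\hat s>0$, and put $r=\sqrt{v/\hat v}\le1$. In the notation of Lemma 2, $H(v,T)=\sum_iu_v(ry_i)$. For every $y$,

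$$
\left|\frac{ry}{1+r^2y^2}-\frac{ry}{1+y^2}\right|\le\frac{1-r^2}2\cdot\frac{y^2}{1+y^2},
\qquad
\frac{r^2y^2}{1+y^2}\le\frac{r^2y^2}{1+r^2y^2}\le\frac{y^2}{1+y^2}.
$$

Therefore

$$
H(v,T)\ge-bS_2-a|S_1|-(1-r^2)\big(a/2+\max\{-b,0\}\big)S_2.
$$

If $v<v_*$, then $1-r^2\le\gamma$. If $v=v_*$, then $b\ge0$ and $a\le3\gamma$. Lemma 2 gives $S_1=o(L)$ and $S_2=L/3+o(L)$, so (6) holds in both cases.

Suppose next that $\hat s=0$. Then there are no $m+1$ disjoint unequal pairs, and at least $N\ge m+1$ observations equal $T$. So at most $m$ observations differ from $T$. Here $v=v_*$, and $H(v,T)\ge-m(a/2+b)$, which again gives (6).

*Step 3: conclusion.* Suppose that $T>(1+\eta)\sqrt{2L/n}$. We have $|u_v'|\le6$ and $v\le2\gamma^{-2}$. Replacing $T$ by the nearest grid value of $t$ therefore changes $H$ by at most $6\sqrt{2v}\,\gamma^2L\le12\gamma L$. For $\gamma$ small enough in terms of $\eta$, this contradicts (5) and (6).

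The lower tail follows by reflection. The total failure probability is $\delta^2+o(\delta)$, which is eventually at most $\delta$. ∎

### A.2 Proofs of the lower bounds

Both lower bounds use one construction. Fix $d\ge1$, $0<\theta\le1/2$ and $t\ge2/\theta$. Define the nodes

$$
z_0=\theta,\qquad z_j=(-2)^jt\quad(1\le j\le d),
$$

and say that $\pm z_j$ has *level* $j$. Let $\nu$ be the probability distribution that gives $z_j$ the mass

$$
\nu_j\ \propto\ \Big(z_j\prod_{l\ne j}(z_l^2-z_j^2)\Big)^{-1}.
$$

These masses are positive, since $z_j$ and the product both have sign $(-1)^j$. The moment $\sum_j\nu_jz_j^{2i+1}$ is a multiple of the divided difference of $x^i$ at $z_0^2,\dots,z_d^2$, which is zero for $i<d$. In particular, all odd moments of $\nu$ up to order $d$ vanish.

For $l<j$ we have $|z_l/z_j|\le2^{l-j}$. So for fixed $j$, any product of factors $|z_j-z_l|$ over distinct $l\ne j$ is within an absolute constant factor of the product of the $\max\{|z_j|,|z_l|\}$. The same holds for the squared nodes. This gives

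$$
C^{-1}(\theta/t)\,2^{-j^2}\le\nu_j/\nu_0\le C(\theta/t)\,2^{-j^2},\qquad j\ge1. \tag{7}
$$

The data distribution $P$ puts mass $8^{-j-1}t^{-2}$ on each point $\pm z_j$ other than $\theta$, for $0\le j\le d$. The remaining mass is at $\theta$. Summing geometric series gives

$$
\mathbb EX^2\le\theta^2+\tfrac12\le1,\qquad \mathbb EX\ge\theta-1/t\ge\theta/2,\qquad P\{\theta\}\ge e^{-1/t^2}.
$$

Let $x$ be a vector with entries among the $\pm z_j$, and let $p(x)$ be the probability under $P$ that the sample is a rearrangement of $x$. If $h$ entries of $x$ differ from $\theta$ and their levels sum to at most $H$, then

$$
p(x)\ge\binom nh t^{-2h}\,8^{-h-H}e^{-n/t^2}. \tag{8}
$$

**Lemma 9.** Let $T$ be symmetric and regular of degree $d$, with $A=TB$ and $B\ge0$. Let $Q$ be a finitely supported non-negative measure on $\mathbb R^n$ such that:

- every odd polynomial of degree at most $d$ has $Q$-integral zero;
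- $\int B\,dQ>0$;
- $p(x)>\delta$ at every atom $x$ of $Q$.

Then $\varepsilon_\delta(T)\ge\theta/2$.

*Proof.* Suppose that $\varepsilon_\delta(T)<\theta/2$. Since $T$ is constant on rearrangements, accuracy under $P$ forces $T(x)>0$ at every atom of $Q$. Accuracy under the reflection of $P$ forces $T(-x)<0$. Hence $\int A(x)\,dQ>0\ge\int A(-x)\,dQ$. This is impossible, because $A(x)-A(-x)$ is odd. ∎

**Proof of Proposition 6.** After doubling $d$, we may assume that $T$ is regular. Put $R=3K\sqrt{L/d}$. If $R<2$, then $d>L$ and we are done. Otherwise take

$$
\theta=R\sqrt{d/n}=3K\sqrt{L/n}\le\tfrac12,\qquad t=R\sqrt{n/d},
$$

so that $\theta t\ge4$ and $\theta/t=d/n$.

The product measure $\nu^n$ meets the first condition of Lemma 9. It also meets the second, because a nonzero polynomial of degree at most $d$ cannot vanish on $\{z_0,\dots,z_d\}^n$. However, some of its atoms are too unlikely under $P$. We remove them without changing any moment of order at most $d$.

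For $0\le a\le g\le b\le d$, put

$$
\kappa(a,g,b)=\frac{\prod_{l<g}(z_b-z_l)}{\prod_{l\le g,\ l\ne a}(z_a-z_l)}.
$$

For $\beta\in\{0,\dots,d\}^n$, write $z_\beta=(z_{\beta_1},\dots,z_{\beta_n})$, $|\beta|=\sum_i\beta_i$ and $\nu(\beta)=\prod_i\nu_{\beta_i}$.

Let $f$ have total degree at most $d$, and apply Newton's interpolation formula in each coordinate. Mixed divided differences of total order above $d$ vanish, so

$$
f(z_\beta)=\sum_{|\alpha|\le d}\ell_\alpha(\beta)f(z_\alpha),\qquad
\ell_\alpha(\beta)=\sum_{\alpha\le\gamma\le\beta,\ |\gamma|\le d}\ \prod_i\kappa(\alpha_i,\gamma_i,\beta_i). \tag{9}
$$

The product estimate preceding (7) gives

$$
|\kappa(a,g,b)|\le C\,2^{\,bg-a^2-\sum_{a<l\le g}l}\le C\,2^{(b^2-a^2)/2},
$$

since the middle expression is largest at $g=b$. Define

$$
\Phi_a=\sum_{b\ge a}2^{b-a}\,\frac{\nu_b}{\nu_a}\sum_{g=a}^b|\kappa(a,g,b)|.
$$

By (7) and $b^2-a^2\ge(b-a)^2$, we have $\Phi_a\le C$ for $a\ge1$. Since $\kappa(0,0,0)=1$, we also have $\Phi_0\le1+Cd/n$.

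An index $\alpha$ with $|\alpha|\le d$ has at most $d$ nonzero entries. Take $H=C_0d$ for a large absolute constant $C_0$. Then

$$
\sum_{|\beta|>H}\nu(\beta)|\ell_\alpha(\beta)|\le\nu(\alpha)\,2^{d-H}\prod_i\Phi_{\alpha_i}\le\nu(\alpha)\,2^{d-H}C^de^{Cd}\le\nu(\alpha). \tag{10}
$$

Define $Q$ on the points $z_\alpha$ with $|\alpha|\le H$ by

$$
Q\{z_\alpha\}=\nu(\alpha)+\mathbf 1\{|\alpha|\le d\}\sum_{|\beta|>H}\nu(\beta)\ell_\alpha(\beta).
$$

This measure is non-negative by (10). By (9), it agrees with $\nu^n$ on polynomials of degree at most $d$, so it meets the first two conditions of Lemma 9.

Each atom has $h\le H$ entries different from $\theta$. Using $\binom nh\ge(n/H)^h$ in (8) gives

$$
p(x)\ge(64C_0R^2)^{-H}e^{-d}\ge R^{-Cd}.
$$

Since $\varepsilon_\delta(T)<\theta/2$, the third condition of Lemma 9 must fail. So $\delta\ge R^{-Cd}$, that is,

$$
L/d\le C\log\big(3K\sqrt{L/d}\big).
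$$

This implies $L/d\le C\log(2K)$.

Without symmetry, the proof of Lemma 9 applies with $p(x)$ replaced by the probability of the ordered sample $x$. We drop the binomial coefficient in (8). Since $t\le n$, this probability is at least $(2n)^{-Cd}$, and so $L\le Cd\log(2n)$. ∎

**Proof of Corollary 7.** The lower bound is Proposition 6. For $\sqrt2<K<1800$, the upper bound is Proposition 5. For $K\ge1800$ and $L\ge\log K$, use Proposition 4 with $k=\lceil L/\log K\rceil$. The error is at most $30\sigma\sqrt{2KL/n}\le K\sigma\sqrt{L/n}$, and the degree is at most $3L/\log K$. ∎

**Proof of Proposition 8.** Take $d=2k$. We construct a measure $Q$ whose atoms have at most $k$ entries different from $\theta$.

We write a product of $n$ signed measures on $\mathbb R$ to mean their symmetrized tensor product. This operation is commutative and multilinear, so homogeneous polynomial identities of degree $n$ carry over to measures. Say that a factor has *order $j$* if it annihilates polynomials of degree below $j$. A product whose orders sum to more than $d$ annihilates every polynomial of total degree at most $d$.

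Let $a$ and $b$ be the unit masses at $\theta$ and $-\theta$, and let $c=(a+b)/2$. Let $F_1$ be $\nu$ conditioned on $\{z_1,\dots,z_d\}$, and let $F_2$ be its reflection. Then $a-b$ has order one, and $g=(F_1+F_2)/2-c$ has order two.

Put $\lambda=(1-\nu_0)/\nu_0$, which is at most $C\theta/t$ by (7). The measure $\nu$ and its reflection have the same moments up to order $d$. Hence so do $a-b$ and $\lambda(F_2-F_1)$.

*Step 1: cancelling the odd moments.* Let $n'=n-k>k$. For positive scalars $a,b$ and $0\le r\le k$, the substitution $x=ae^{-u}$ gives

$$
a^{n'}\int_0^\infty e^{-n'u}\big[(e^u-1)b-(1-e^{-u})a\big]^r\,du=\int_0^ax^{n'-r-1}(x-a)^r(x-b)^r\,dx.
$$

Subtract the same expression with $a$ and $b$ exchanged. What remains is the integral from $b$ to $a$, a homogeneous polynomial divisible by $(a-b)^{2r+1}$.

Returning to measures, define for $\kappa>0$

$$
\widetilde Q=a^{n'}\int_0^\infty e^{-n'u}\big[(e^u-1)b-(1-e^{-u})a+\kappa g\big]^k\,du.
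$$

Reflection exchanges $a$ and $b$ and fixes $g$. So the difference between $\widetilde Q$ and its reflection is a sum of multiples of $(a-b)^{2r+1}g^{k-r}$. In each term the orders sum to at least $2k+1$. Thus $\widetilde Q$ annihilates odd polynomials of degree at most $2k$.

*Step 2: making the measure non-negative.* The bracket equals $(2\cosh u-2)c-(\sinh u)(a-b)+\kappa g$. Replace $a-b$ here by $\lambda(F_2-F_1)$. This changes no moment of order at most $d$, and gives

$$
Q=a^{n'}\int_0^\infty e^{-n'u}\Big[(2\cosh u-2-\kappa)c+\big(\tfrac\kappa2+\lambda\sinh u\big)F_1+\big(\tfrac\kappa2-\lambda\sinh u\big)F_2\Big]^k du.
$$

Put $\kappa=\gamma/n'^2$ and $\zeta=2\lambda n'/\gamma$. For $r+i+j=k$, the coefficient of $a^{n'}c^rF_1^iF_2^j$ is a positive multiple of

$$
\int_0^\infty e^{-s}\Big(2n'^2\big(\cosh\tfrac s{n'}-1\big)-\gamma\Big)^r\Big(1+\zeta n'\sinh\tfrac s{n'}\Big)^i\Big(1-\zeta n'\sinh\tfrac s{n'}\Big)^j ds.
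$$

By dominated convergence, this tends to $(2r)!$ as $(1/n',\gamma,\zeta)\to0$. Choose $\gamma$ small and $n$ large in terms of $k$. Then take $t=D_kn\theta$, with $D_k\ge2$ large enough that $\zeta\le C/(\gamma D_k)$ is small. All the coefficients are now positive, so $Q$ is non-negative.

*Step 3: the remaining conditions of Lemma 9.* The polynomial $y\mapsto B(\theta+y_1,\dots,\theta+y_n)$ is nonzero and non-negative. Its lexicographically leading monomial therefore has even exponents, and involves at most $k$ variables. So $B$ is nonzero at some point having at most $k$ entries in $\{z_1,\dots,z_d\}$ and all other entries equal to $\theta$. Every such point is an atom of $Q$, and hence $\int B\,dQ>0$.

Finally, take $\theta=R/\sqrt n$ with $1\le R\le\sqrt n/2$. Then $t=D_kR\sqrt n$ and $\theta t\ge2$. Every atom has $h\le k$ and level sum at most $2k^2$. So (8) gives $p(x)\ge b_kR^{-2k}$, for some $b_k>0$ depending only on $k$. For $\delta\le b_k/2$, choose

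$$
R=\min\Big\{\big(b_k/(2\delta)\big)^{1/(2k)},\ \sqrt n/2\Big\}.
$$

Lemma 9 gives $\varepsilon_\delta(T)\ge R/(2\sqrt n)$, as claimed. ∎
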